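# The limit of vanishing uncertainty in the averaged control of the wave equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the boundary control of minimal weighted $L^2$-norm that brings to rest the average of a family of wave equations whose squared velocity is uniformly distributed in $[1-\varepsilon,1+\varepsilon]$. Abdelli and Castro conjectured, from simulations, that it tends to the control for velocity one as $\varepsilon\to0$. We ask how smooth the initial data must be for this to hold. In a smooth bounded domain of any dimension, if the limit equation is observable in a time shorter than the control window, the controls of sufficiently smooth data exist for small $\varepsilon$ and converge with order $\varepsilon^2$. However, for almost every final time $T$, convergence fails for generic data in $L^2\times H^{-1}$. For the unit string controlled at one end, we find the exact Sobolev threshold. It is $1$ if the length of the window lies in $(2,4]$. For longer windows it is one of the numbers $\frac12,\frac16,\frac1{12},\frac1{20},\dots$, according to the power of $2$ that divides $T$.

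## 1. Introduction

Let $\Omega\subset\mathbb R^d$ be a bounded domain with $C^\infty$ boundary $\Gamma$, and let $\Gamma_0\subset\Gamma$ be open and nonempty. We study the controlled system
$$
\begin{cases}
u_{tt}-\sigma\Delta u=0&\text{in }\Omega\times(0,T),\\
u=f\chi_{\Gamma_0}&\text{on }\Gamma\times(0,T),\\
(u,u_t)(0)=U=(u^0,u^1)&\text{in }\Omega,
\end{cases}\tag{1}
$$
where $\sigma$ is only known to lie in $[1-\varepsilon,1+\varepsilon]$, with $0<\varepsilon\le1/2$. Put $\Lambda=(-\Delta_D)^{1/2}$, and let $X^s$ be the space of pairs with norm
$$\|U\|_s^2=\|\Lambda^su^0\|_{L^2}^2+\|\Lambda^{s-1}u^1\|_{L^2}^2 .$$
Thus $X^0=L^2\times H^{-1}$ and $X^1=H^1_0\times L^2$. Given $U\in X^0$ and $f\in L^2((0,T)\times\Gamma_0)$, system (1) is well posed in $C([0,T];X^0)$ (see [10]).

A function $f$, independent of $\sigma$, is an **averaged control** of $U$ if
$$\frac1{2\varepsilon}\int_{1-\varepsilon}^{1+\varepsilon}(u,u_t)(T;\sigma)\,d\sigma=0.\tag{2}$$
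As in [1], we select one by means of a cutoff in time. Fix $\eta\in C_c^\infty(0,T)$, with $0\le\eta\le1$, such that the *window* $\{\eta>0\}$ is an interval of length $\ell$. We denote by $f_\varepsilon$ the averaged control that vanishes outside the window and minimizes
$$\|f\|_\eta^2=\int_{\{\eta>0\}}\int_{\Gamma_0}|f|^2\,d\gamma\,\frac{dt}{\eta(t)} .$$
We set $\|f_\varepsilon\|_\eta=\infty$ if there is no such control of finite norm, and we write $f_0$ for the minimal null control of the single equation $\sigma=1$. The **cost** in $X^s$, $s\geq 0$, is
$$K_\varepsilon(s)=\sup_{\|U\|_s\le1}\|f_\varepsilon\|_\eta .$$

Averaged control goes back to Zuazua [14]. Superpositions of two wave equations, and more general additive perturbations, were treated by Lazar and Zuazua [9] and Lazar [8]. Heat and Schrödinger equations with a continuously distributed parameter were studied in [12] and [2]. The theoretical work closest to our problem is that of Lohéac and Zuazua [11], who showed that exact controllability survives suitable small perturbations of a Dirac mass. The uniform law on a short interval is not such a perturbation, since the usual observability inequality fails for it for every $\varepsilon>0$ (Remark 1).

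Abdelli and Castro [1, Experiment 3] computed the controls for a string with a piecewise linear initial position, and conjectured that $f_\varepsilon\to f_0$. We know of no theorem on this limit. Our question is **how many derivatives of the data it requires**. We therefore define
$$s_*=\inf\{s\ge0:\ \text{for all }U\in X^s,\ f_\varepsilon\text{ exists for small }\varepsilon\text{ and }\|f_\varepsilon-f_0\|_\eta\to0\}.$$
We prove the following.

1. If the equation with $\sigma=1$ is observable from $\Gamma_0$ in a time less than $\ell$, then $s_*<\infty$. Moreover, $\|f_\varepsilon-f_0\|_\eta=O(\varepsilon^2)$ for data in $X^s$ with $s$ large (Theorem 2 and Proposition 3).

2. For every $\Omega$ and almost every $T$, we have $s_*>0$, whatever $\Gamma_0$ and $\eta$ are. For these $T$, generic data in $L^2\times H^{-1}$ have no bounded family of averaged controls (Theorem 4).

3. Let $\Omega=(0,1)$, $\Gamma_0=\{1\}$ and $\ell>2$. Then convergence holds for all data in $X^s$ if and only if $s\ge s_*$, and
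$$s_*=1\quad\text{if }2<\ell\le4,\qquad\qquad s_*=\frac1{k(k+1)}\quad\text{if }\ell>4.\tag{3}$$
Here $k$ is the least positive integer such that $2^v$ divides $(2k-2)!$, where $2^v$ is the largest power of $2$ dividing $T$, and $v=0$ if $T$ is not an integer. For $\ell\neq4$ we also give sharp bounds for the cost (Theorem 5).

For $\ell>4$, the first values are:

| $T$ | not an even integer | $v=1$ | $v=2,3$ | $v=4$ | $v=5,6,7$ |
|---|---|---|---|---|---|
| $s_*$ | $1/2$ | $1/6$ | $1/12$ | $1/20$ | $1/30$ |

The loss has a simple informal explanation. After a time $t$, averaging multiplies a wave of frequency $\lambda\sim1/\varepsilon$ by about $\sin(\varepsilon\lambda t/2)/(\varepsilon\lambda t/2)$. A wave packet that touches the boundary only when this factor vanishes is almost invisible, although its average at time $T$ need not be small. On the string this packet is harmless when $T$ is an even integer. Further resonances occur at the frequencies $\varepsilon^{-2},\varepsilon^{-3},\dots$, and $k$ labels the first one that $T$ does not cancel.

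Section 2 contains the dual formulation. In Section 3 we prove an observability inequality that is uniform in $\varepsilon$, and in Section 4 we deduce the convergence. Section 5 gives the negative result in any dimension, and Section 6 is devoted to the string.

## 2. Variational characterization of the controls and their cost

We allow complex data. All operators are real, so the statements for real data follow by taking real and imaginary parts. The constants $C$, and those implicit in $O(\cdot)$, $\gtrsim$ and $\asymp$, do not depend on $\varepsilon$ or on the data.

Write $c=\sqrt\sigma$ and $c_\pm=\sqrt{1\pm\varepsilon}$. The average in (2) is then the integral over $[c_-,c_+]$ against $\varepsilon^{-1}c\,dc$. The Dirichlet wave group with velocity $c$ is
$$S_c(t)=\begin{pmatrix}\cos ct\Lambda&(c\Lambda)^{-1}\sin ct\Lambda\\-c\Lambda\sin ct\Lambda&\cos ct\Lambda\end{pmatrix}.\tag{4}$$
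The group $S=S_1$ is unitary on each $X^s$, and its generator $A$ is an isometry from $X^{s+1}$ onto $X^s$.

For $\Phi=(\phi^0,\phi^1)\in X^1$, let $B\Phi:\mathbb R\to L^2(\Gamma_0)$ be the normal derivative of the first component of $S(t)\Phi$. We abbreviate $L^2(J;L^2(\Gamma_0))$ to $L^2(J)$. The direct inequality [10] states that
$$\|B\Phi\|_{L^2(J)}\le C_J\|\Phi\|_1\tag{5}$$
for each bounded interval $J$. Also, $BS(\tau)\Phi=B\Phi(\cdot+\tau)$, and $BA\Phi=(B\Phi)'$ for $\Phi\in X^2$.

Subscripts $e$ and $o$ denote the even and odd parts of a function of time. If $F=B\Phi$, the wave with velocity $c$ and data $\Phi$ has normal derivative $F_e(ct)+c^{-1}F_o(ct)$. Reverse this wave in time and use it as a test function in (1). Green's formula gives
$$\langle(u,u_t)(T;\sigma),\Phi\rangle=\langle U,S_c(T)\Phi\rangle-\int_0^T\big(f(T-t),\,c^2F_e(ct)+cF_o(ct)\big)_{L^2(\Gamma_0)}dt.\tag{6}$$
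Here the sesquilinear pairing $\langle U,\Phi\rangle=\langle u^1,\phi^0\rangle+\langle u^0,\phi^1\rangle$ identifies $X^{1-s}$ with the dual of $X^s$. Accordingly, we define
$$B_\varepsilon\Phi(t)=\frac1\varepsilon\int_{c_-}^{c_+}\big(c^3F_e(ct)+c^2F_o(ct)\big)dc,\qquad M_\varepsilon=\frac1\varepsilon\int_{c_-}^{c_+}cS_c(T)\,dc,$$
together with $B_0=B$ and $M_0=S(T)$. Finally, put $\theta(t)=\eta(T-t)^{1/2}$, $I=\{\theta>0\}$ and $Y=L^2(I)$. We write controls as $f(T-t)=\theta(t)g(t)$, so that $\|f\|_\eta=\|g\|_Y$.

The next lemma is the standard duality argument; compare [1, Section 2] and [12].

**Lemma 1.** *A function $g\in Y$ gives an averaged control of $U$ if and only if*
$$(g,\theta B_\varepsilon\Phi)_Y=\langle U,M_\varepsilon\Phi\rangle\quad\text{for all }\Phi\in X^1.\tag{7}$$
*If (7) is solvable, its minimal solution $g_\varepsilon$ is the only solution in the closure $Y_\varepsilon$ of the range of $\theta B_\varepsilon$. Moreover,*
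$$K_\varepsilon(s)=\sup\{\|M_\varepsilon\Phi\|_{1-s}:\ \|\theta B_\varepsilon\Phi\|_Y\le1\},\tag{8}$$
*and $\liminf_{\varepsilon\to0}K_\varepsilon(s)>0$.*

**Proof.** Averaging (6) gives (7). By the Riesz theorem, (7) is solvable exactly when
$$\sup\{|\langle U,M_\varepsilon\Phi\rangle|:\|\theta B_\varepsilon\Phi\|_Y\le1\}$$
is finite. In that case there is a unique solution in $Y_\varepsilon$. It is the minimal one, and its norm is this supremum. This proves (8). For the last assertion, fix $\Phi\ne0$ and note that $\|\theta B_\varepsilon\Phi\|_Y$ is bounded while $M_\varepsilon\Phi\to S(T)\Phi$. ∎

## 3. A uniform observability inequality in average

The positive results use only the following hypothesis on the limit equation:
$$\text{there is }T_0<\ell\text{ such that }\ \|\Phi\|_1\le C\|B\Phi\|_{L^2(0,T_0)}\ \text{ for all }\Phi\in X^1.\tag{H}$$
It holds under the geometric control condition of [3], and for the unit string with $T_0=2$. Since $S$ is unitary, $(0,T_0)$ may be replaced by any of its translates.

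**Theorem 1.** *Assume (H). There are an integer $m\ge1$ and $\varepsilon_0>0$ such that*
$$\|\Phi\|_{1-m}\le C\|\theta B_\varepsilon\Phi\|_Y\qquad\text{for all }\Phi\in X^1,\ 0<\varepsilon\le\varepsilon_0.\tag{9}$$

The idea is to integrate many times in $t$. Each integration divides the wave of velocity $c$ by $c$, so that the slowest wave eventually dominates.

**Proof.** Fix a compact interval $J\subset I$ of length greater than $T_0$. Let $m\ge2$ be even, and assume $m\varepsilon\le1$. Then $c^{-m}\le2$ on $[c_-,c_+]$. Put $\Psi=A^{-m}\Phi$, $G=B\Psi$ and
$$W(t)=\frac1\varepsilon\int_{c_-}^{c_+}c^{-m}\big(c^3G_e(ct)+c^2G_o(ct)\big)dc .$$
We have $\|\Psi\|_1=\|\Phi\|_{1-m}$ and $W^{(m)}=B_\varepsilon\Phi$.

*Step 1: choice of $m$.* The operators $t\partial_t$ and $c\partial_c$ agree on functions of $ct$. Integrating by parts in $c$, we get
$$tW'-mW=\frac1\varepsilon\Big[c^{-m}G(ct)\Big]_{c_-}^{c_+}+R,$$
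where
$$R=\frac1\varepsilon\Big[c^{-m}\big((c^4-1)G_e+(c^3-1)G_o\big)(ct)\Big]_{c_-}^{c_+}-\frac1\varepsilon\int_{c_-}^{c_+}c^{-m}\big(4c^3G_e+3c^2G_o\big)(ct)\,dc .$$
By (5), $\|R\|_{L^2(J)}\le C\|\Psi\|_1$. Throughout this step the constants are independent of $m$.

Take a smooth function $\chi$ supported in $J$, with $0\le\chi\le1$ and $\chi=1$ on an interval of length $T_0$. Set
$$\rho(c)=\|\chi\,G(c\,\cdot)\|_{L^2(\mathbb R)}=\|c^{-1/2}\chi(\cdot/c)\,G\|_{L^2(\mathbb R)} .$$
By (5), $|\rho(c_\pm)-\rho(1)|\le C\varepsilon\|\Psi\|_1$. By (H), $\rho(1)\ge\kappa\|\Psi\|_1$ for some $\kappa>0$. Since $c_-^{-m}-c_+^{-m}\ge m\varepsilon/2$,
$$\|tW'-mW\|_{L^2(J)}\ge\frac{c_-^{-m}\rho(c_-)-c_+^{-m}\rho(c_+)}\varepsilon-C\|\Psi\|_1\ge\Big(\frac{\kappa m}2-C'\Big)\|\Psi\|_1 .$$
We fix $m$ so that the last bracket is at least $1$.

*Step 2: an estimate with a compact remainder.* The function $BA^{-1}\Psi$ is a primitive of $G$. By (5), it follows that $W$ has a primitive $V$ with $\|V\|_{L^2(J)}\le C\|\Psi\|_0$. Step 1 and the interpolation inequality for intermediate derivatives give
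$$\|\Psi\|_1\le C\|V\|_{H^2(J)}\le C\big(\|V^{(m+1)}\|_{L^2(J)}+\|V\|_{L^2(J)}\big)\le C\big(\|\theta B_\varepsilon\Phi\|_Y+\|\Psi\|_0\big).\tag{10}$$

*Step 3: removal of the remainder.* Suppose that (9) fails for every $\varepsilon_0$. Then there are $\varepsilon_j\to0$ and $\Phi_j$ such that $\|\Psi_j\|_1=1$ and $\|\theta B_{\varepsilon_j}\Phi_j\|_Y\to0$. Along a subsequence, $\Psi_j\to\Psi$ weakly in $X^1$ and strongly in $X^0$. By (10), $\Psi\ne0$.

Transferring the dilations to a test function shows that $W_j\rightharpoonup B\Psi$ in $L^2(J)$. Hence $(B\Psi)^{(m)}=0$ inside $J$, in the sense of distributions. Let $\varphi$ be a mollifier with small support, and let $\Psi_\varphi=\int\varphi(\tau)S(\tau)\Psi\,d\tau$. Then $BA^m\Psi_\varphi$ vanishes on an interval of length $T_0$, so $\Psi_\varphi=0$ by (H). Shrinking the support gives $\Psi=0$, a contradiction. ∎

**Remark 1.** Inequality (9) is false with $m=0$, even for fixed $\varepsilon$. Let $w_n$ be normalized eigenfunctions of $\Lambda$, with eigenvalues $\lambda_n$, and take $\Phi_n=(w_n/\lambda_n,0)$. Then $\|\Phi_n\|_1=1$, while $B_\varepsilon\Phi_n\to0$ in $L^2(0,T)$ by (5) and the Riemann–Lebesgue lemma. This is the argument used for the Schrödinger equation in [2, Theorem 4.2]. In particular, the hypothesis of [1, Definition 1] is not available here.

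## 4. Convergence of the averaged controls

**Theorem 2.** *Assume (H), and let $m\geq1$ be any integer for which (9) holds. For small $\varepsilon$ we have $K_\varepsilon(m)\le C$ and*
$$\|f_\varepsilon-f_0\|_\eta\le C\varepsilon^2\|U\|_{m+2}\qquad\text{for all }U\in X^{m+2}.$$

**Proof.** The operators $M_\varepsilon$ are uniformly bounded on $X^{1-m}$, so the first assertion follows from (8) and (9).

We next recall why $f_0$ is smooth, a fact due to Dehman and Lebeau [5] and Ervedoza and Zuazua [6]. Define $\mathcal G$ on $X^1$ by $(\mathcal G\Phi,\Phi')_1=(\theta B\Phi,\theta B\Phi')_Y$. By (H), it is invertible. Then $g_0=\theta B\Phi_0$, where
$$\Phi_0=\mathcal G^{-1}Z,\qquad Z=S(-T)(\Lambda^{-2}u^1,u^0).$$
The operator $\mathcal G_\tau=S(\tau)\mathcal GS(-\tau)$ is obtained from $\mathcal G$ by translating the smooth weight $\theta^2$. It is therefore a $C^\infty$ function of $\tau$ in operator norm, and so is its inverse. Differentiating $S(\tau)\Phi_0=\mathcal G_\tau^{-1}S(\tau)Z$, we obtain $\|\Phi_0\|_{m+3}\le C\|U\|_{m+2}$. Thus $w=f_0(T-\cdot)=\theta^2B\Phi_0$ has compact support in $(0,T)$ and satisfies $\|w\|_{H^{m+2}}\le C\|U\|_{m+2}$.

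The mean over $[1-\varepsilon,1+\varepsilon]$ of a $C^2$ function $e(\sigma)$ differs from $e(1)$ by at most $\varepsilon^2\sup\|e''\|$. We use this twice.

First, it gives $\|B_\varepsilon\Phi_0-B\Phi_0\|_Y\le C\varepsilon^2\|\Phi_0\|_3$. If $P_\varepsilon$ is the orthogonal projection onto $Y_\varepsilon$, then
$$\|(1-P_\varepsilon)(g_\varepsilon-g_0)\|_Y=\operatorname{dist}(g_0,Y_\varepsilon)\le C\varepsilon^2\|U\|_{m+2}.$$

Second, let $e(\sigma)$ be the right side of (6) with $f=f_0$. Then $e(1)=0$, and the mean of $e$ is $(g_\varepsilon-g_0,\theta B_\varepsilon\Phi)_Y$. A change of variable gives
$$e(\sigma)=\langle U,S_c(T)\Phi\rangle-\int_0^{2T}\big(w(t/c),\,cF_e(t)+F_o(t)\big)_{L^2(\Gamma_0)}dt .$$
Two derivatives of the first term in $\sigma$ cost two derivatives of $U$. In the second term, $F_e$ and $F_o$ are $m$-th derivatives of functions whose $L^2(0,2T)$-norms are at most $C\|\Phi\|_{1-m}$. Also, $c\mapsto w(\cdot/c)$ is $C^2$ with values in $H^m_0(0,2T)$, with norm at most $C\|U\|_{m+2}$. Therefore, by (9),
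$$|e''|\le C\|U\|_{m+2}\|\Phi\|_{1-m}\le C\|U\|_{m+2}\|\theta B_\varepsilon\Phi\|_Y .$$
It follows that $\|P_\varepsilon(g_\varepsilon-g_0)\|_Y\le C\varepsilon^2\|U\|_{m+2}$. ∎

For less regular data, convergence is decided by the cost.

**Proposition 3.** *Let $s\ge0$.*

*(i) If (H) holds and $\limsup_{\varepsilon\to0}K_\varepsilon(s)<\infty$, then $\|f_\varepsilon-f_0\|_\eta\to0$ for every $U\in X^s$.*

*(ii) If $\limsup_{\varepsilon\to0}K_\varepsilon(s)=\infty$, then $\limsup_{\varepsilon\to0}\|f_\varepsilon\|_\eta=\infty$ for all $U$ in a dense $G_\delta$ subset of $X^s$.*

**Proof.** In case (i), the linear maps $U\mapsto g_\varepsilon-g_0$ are uniformly bounded on $X^s$ for small $\varepsilon$. By Theorem 2, they tend to zero on a dense subspace.

In case (ii), (8) provides $\varepsilon_j\to0$ and $\Phi_j$ with $\|\theta B_{\varepsilon_j}\Phi_j\|_Y\le1$ and $\|M_{\varepsilon_j}\Phi_j\|_{1-s}\to\infty$. By (7), $\|f_{\varepsilon_j}\|_\eta\ge|\langle U,M_{\varepsilon_j}\Phi_j\rangle|$, and the Banach–Steinhaus theorem applies. ∎

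In particular, $s_*\le m$ under (H).

## 5. Lack of convergence for rough data

**Theorem 4.** *Let $\Omega$ be any smooth bounded domain. For almost every $T>0$ there is $s_0>0$ such that, for every $\Gamma_0$ and $\eta$,*
$$\limsup_{\varepsilon\to0}K_\varepsilon(s)=\infty\qquad\text{for }0\le s<s_0 .$$

**Proof.** Fix $T_1>\operatorname{diam}\Omega$; it suffices to consider $T<T_1$. Almost every billiard trajectory has only transversal reflections, finitely many in bounded time [4, Chapter 6]. Choose such a trajectory, of unit speed, whose reflections during $[0,T_1]$ occur at times $0<t_1<\dots<t_p<T_1$ and at points $x_1,\dots,x_p$.

*Step 1: Gaussian beams.* We use the reflected beams of Ralston [13], taken to sufficiently high order. For large $\lambda$, they give solutions of the Dirichlet wave equation with velocity one, with data $\Phi_\lambda\in C_c^\infty(\Omega)^2$ and $\|\Phi_\lambda\|_1\asymp1$, of the form
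$$\psi_\lambda=\lambda^{d/4-1}\sum_{j=0}^pa_je^{i\lambda\varphi_j}+O(\lambda^{-1})\quad\text{in }C^2(\overline\Omega\times[0,T_1]).$$
The amplitude $a_j$ is supported near the $j$-th segment $x=\gamma_j(t)$ of the trajectory, and is bounded with its derivatives uniformly in $\lambda$. The phase satisfies $\operatorname{Im}\varphi_j\gtrsim|x-\gamma_j(t)|^2$, and $\partial_t\varphi_j=1$ on the segment. Hence $\partial_t\varphi_j-1=O(|x-\gamma_j(t)|)$. By transversality, there is $\kappa>0$ such that, on $\Gamma\times[0,T_1]$,
$$|\partial_\nu\psi_\lambda|\le C\lambda^{d/4}\sum_{j=1}^pe^{-\kappa\lambda(|x-x_j|^2+|t-t_j|^2)}+C\lambda^{-1}.$$
Put $F=B\Phi_\lambda$ and $\delta(t)=\min_j|t-t_j|$. Integrating the Gaussians, we obtain
$$\|(A-i\lambda)\Phi_\lambda\|_1\le C\lambda^{1/2},\qquad\|\delta F\|_{L^2(0,T_1)}\le C\lambda^{-1/2}.\tag{11}$$

*Step 2: averaging.* By (11) and (5), the derivative of $e^{-i\lambda t}S(t)\Phi_\lambda$ is $O(\lambda^{1/2})$ in $X^1$, and that of $e^{-i\lambda t}F(t)$ is $O(\lambda^{1/2})$ in $L^2(0,2T_1)$. Replacing the argument $ct$ by $t$ in these two functions thus costs $O(\varepsilon\lambda^{1/2})$. Replacing the factors $c,c^2,c^3$ in $B_\varepsilon$ and $M_\varepsilon$ by $1$ costs $O(\varepsilon)$. Hence, in $L^2(0,T)$ and $X^1$ respectively,
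$$B_\varepsilon\Phi_\lambda=\zeta F+O(\varepsilon\lambda^{1/2}),\qquad M_\varepsilon\Phi_\lambda=\zeta(T)S(T)\Phi_\lambda+O(\varepsilon\lambda^{1/2}),\tag{12}$$
where $\zeta(t)=\varepsilon^{-1}\int_{c_-}^{c_+}e^{i\lambda(c-1)t}dc$.

*Step 3: choice of the parameters.* By Dirichlet's approximation theorem, there is a sequence of integers $\xi\to\infty$ such that $\operatorname{dist}(\xi t_j,\mathbb Z)\le\xi^{-1/p}$ for all $j$. Set $\lambda=\xi^6$, and define $\varepsilon$ by $\lambda(c_+-c_-)=2\pi\xi$. Then $\varepsilon\lambda^{1/2}\asymp\xi^{-2}$ and
$$|\zeta(t)|\asymp\frac{|\sin\pi\xi t|}{\xi t}\le C\big(\xi^{-1-1/p}+\delta(t)\big).$$
For $t<t_1/2$, the last inequality holds because $\delta(t)\ge t_1/2$. From (11) and (12),
$$\|B_\varepsilon\Phi_\lambda\|_{L^2(0,T)}\le C\xi^{-1-1/p}.$$

Let $0\le s\le1$. By (11) and interpolation, $\|\Phi_\lambda\|_{1+s}\le C\lambda^s$. Taking the $X^1$-product of $M_\varepsilon\Phi_\lambda$ with $S(T)\Phi_\lambda$ gives $\|M_\varepsilon\Phi_\lambda\|_{1-s}\gtrsim\lambda^{-s}(|\zeta(T)|-C\xi^{-2})$. Consequently,
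$$K_\varepsilon(s)\gtrsim\xi^{1/p-6s}\big(|\sin\pi\xi T|-C/\xi\big).$$
Let $E$ be the set of $T<T_1$ for which $\sin\pi\xi T\to0$ along our sequence. Then $\int_E\sin^2\pi\xi T\,dT$ tends both to $0$ and to $|E|/2$, so $E$ is a null set. Outside $E$ we may take $s_0=1/(6p)$. ∎

## 6. The 1-d wave equation

From now on, $\Omega=(0,1)$, $\Gamma_0=\{1\}$ and $\ell>2$, so that (H) holds. The integer $k=k(T)$ is the one defined after (3).

**Theorem 5.** *The following estimates hold for small $\varepsilon$.*

*(a) For every $s\ge0$, $K_\varepsilon(s)\le C(1+\varepsilon^{s-1})$. Moreover, $\|f_\varepsilon-f_0\|_\eta\le C\varepsilon^2\|U\|_3$ for $U\in X^3$.*

*(b) If $\ell<4$ and $s\ge0$, then $K_\varepsilon(s)\asymp1+\varepsilon^{s-1}$. If $\ell=4$ and $0\le s<1$, then $K_\varepsilon(s)\to\infty$ as $\varepsilon\to0$.*

*(c) If $\ell>4$ and $s>0$, then*
$$K_\varepsilon(s)\asymp1+\varepsilon^{ks-\frac1{k+1}}.$$

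*(d) If $\ell>4$, then $\varepsilon^{-1}\gtrsim K_\varepsilon(0)\gtrsim\varepsilon^{-1/(k+1)}$. The order $\varepsilon^{-1}$ is attained for all $\varepsilon$ outside a countable set, and the order $\varepsilon^{-1/(k+1)}$ along a sequence $\varepsilon\to0$.*

*Consequently, $f_\varepsilon\to f_0$ for every $U\in X^s$ if and only if $s\ge s_*$, with $s_*$ given by (3). For $0\le s<s_*$, the controls are unbounded for a dense $G_\delta$ set of data in $X^s$.*

The final assertions follow from (a)–(d) and Proposition 3. We first restate the problem for periodic functions, and then prove the upper and the lower bounds.

### 6.1. Reduction to periodic functions

Three quantities govern the problem:
$$q=\frac{c_+}{c_-},\qquad h=q-1=\varepsilon+O(\varepsilon^2),\qquad\beta=\frac T2(c_+-c_-).$$
Since $c_-^2+c_+^2=2$, we have
$$\beta=\frac T2(q-1)\sqrt{\frac2{1+q^2}}=\frac{Th}2\Big(1+h+\frac{h^2}2\Big)^{-1/2}=\frac T2\Big(h-\frac{h^2}2+\frac{h^3}8+\frac{h^4}{16}-\cdots\Big)=:\sum_{r\ge1}b_rh^r .\tag{13}$$

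**Lemma 2.** *The coefficients $b_1,\dots,b_{k-1}$ are integers, and $b_k$ is not.*

**Proof.** Write $b_{n+1}=Ta_n/2$. We expand $(1+y)^{-1/2}$ with $y=h(1+h/2)$, using
$$\binom{-1/2}j=\frac{(-1)^j}{4^{j}}\binom{2j}j=\frac{(-1)^j(2j-1)!!}{2^jj!}.$$
The first expression shows that $a_n\in\mathbb Z[1/2]$. The second gives
$$2^nn!\,a_n=\sum_{0\le r\le n/2}(-1)^{n-r}(2n-2r-1)!!\binom n{2r}\frac{(2r)!}{r!}.$$
The term $r=0$ is odd and all the others are even. Since $(2n)!=2^nn!\,(2n-1)!!$, the reduced denominator of $a_n$ is the largest power of $2$ dividing $(2n)!$.

If $T$ is an even integer, it follows that $b_{n+1}\notin\mathbb Z$ exactly when $2^v$ divides $(2n)!$. Otherwise, $k=1$ and $b_1=T/2\notin\mathbb Z$. ∎

For a $2$-periodic function $G=\sum_nG_ne^{i\pi nt}$, write $\|G\|=\|G\|_{L^2(0,2)}$. Expansion in sine series shows that $B$ maps $X^1$ onto the $2$-periodic $L^2_{\rm loc}$ functions of zero mean, and that $F=B\Phi$ satisfies
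$$\|\Phi\|_{1-s}^2=\sum_{n\ne0}|\pi n|^{-2s}|F_n|^2.\tag{14}$$
We put $\omega(x)=|\sin\pi x|$, which is subadditive and vanishes on $\mathbb Z$, and
$$Q_s(G)^2=\sum_{n\ne0}|\pi n|^{-2s}\omega(n\beta)^2|G_n|^2 .$$

The next lemma reduces the average to the two extreme velocities. For the heat equation, this feature of the uniform law appears in [12, formula (3.3)].

**Lemma 3.** *Let $\Phi\in X^1$, and let $G$ be any primitive of $B\Phi$. There is a measure $\mu_\varepsilon$ on $\{c_-\le|c|\le c_+\}$, of total variation at most $C$, such that*
$$tB_\varepsilon\Phi(t)=\frac{G(c_+t)-G(c_-t)}\varepsilon+\int G(ct)\,d\mu_\varepsilon(c).\tag{15}$$
*Moreover, for $s\ge0$,*
$$\Big|\,\|M_\varepsilon\Phi\|_{1-s}-\frac2{\varepsilon T}Q_s(G)\Big|\le C\|G\|.\tag{16}$$

**Proof.** Since $F_e=G_o'$ and $F_o=G_e'$, integration by parts gives
$$tB_\varepsilon\Phi(t)=\frac1\varepsilon\Big[(c^3G_o+c^2G_e)(ct)\Big]_{c_-}^{c_+}-\frac1\varepsilon\int_{c_-}^{c_+}(3c^2G_o+2cG_e)(ct)\,dc.\tag{17}$$
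This implies (15), because $c_\pm=1+O(\varepsilon)$.

By (4), the entries of $cS_c(T)$ are those of $S(cT)$ multiplied by $c^j$, with $j\in\{0,1,2\}$. On $[c_-,c_+]$, the functions $(c^j-1)/\varepsilon$ are uniformly bounded and have uniformly bounded variation. An integration by parts in $c$ therefore gives
$$M_\varepsilon\Phi=\frac1{\varepsilon T}\big(S(c_+T)-S(c_-T)\big)A^{-1}\Phi+R,\qquad\|R\|_1\le C\|\Phi\|_0\le C\|G\|.$$
The image of the main term under $B$ is $(\varepsilon T)^{-1}\big(G(\cdot+c_+T)-G(\cdot+c_-T)\big)$. Now (16) follows from (14). ∎

### 6.2. Upper bounds for the cost

Fix a compact interval $J=[a,b]\subset I$, with $b-a>4$ if $\ell>4$, and define
$$E(G)=\|G(q\,\cdot)-G\|_{L^2(J)}+\varepsilon\|G\| .$$

**Lemma 4.** *For small $\varepsilon$ and all $\Phi\in X^1$, the primitive $G$ of $B\Phi$ with zero mean satisfies*
$$E(G)\le C\varepsilon\|\theta B_\varepsilon\Phi\|_Y .$$
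*In particular, (9) holds with $m=1$.*

**Proof.** Let $J_1\subset I$ be a compact interval of length greater than $2$ that contains $J$ in its interior. Let $H$ be a primitive of $B\Phi$, and set
$$W(t)=\frac1\varepsilon\int_{c_-}^{c_+}(c^2H_o+cH_e)(ct)\,dc,$$
so that $W'=B_\varepsilon\Phi$. Adding a constant to $H$ adds the same constant to $W$. We choose it so that $W$ has zero mean on $J_1$. Then $\|W\|_{H^1(J_1)}\le C\|\theta B_\varepsilon\Phi\|_Y$, by Poincaré's inequality. By (17),
$$tW'+\frac52W=\frac1\varepsilon\Big[(c^3H_o+c^2H_e)(ct)\Big]_{c_-}^{c_+}+\frac1{2\varepsilon}\int_{c_-}^{c_+}(cH_e-c^2H_o)(ct)\,dc .$$

We estimate this in $L^2$ on a subinterval of $J_1$ of length $2/c_+$. There $c_+t$ covers exactly one period, and $ct$ covers at most one. Since $H_e$ and $H_o$ are orthogonal over a period, the bracket at $c_+$ has squared norm
$$\rho^2=c_+^5\|H_o\|^2+c_+^3\|H_e\|^2\ge\|H\|^2 .$$
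The bracket at $c_-$ has squared norm at most $c_-^5\|H_o\|^2+c_-^3\|H_e\|^2\le q^{-3}\rho^2$. The integral term has norm at most $(\frac12+C\varepsilon)\|H\|$. Thus
$$\Big\|tW'+\frac52W\Big\|_{L^2(J_1)}\ge\Big(\frac{1-q^{-3/2}}\varepsilon-\frac12-C\varepsilon\Big)\|H\|\ge(1-C'\varepsilon)\|H\| .$$
Therefore $\|G\|\le\|H\|\le C\|\theta B_\varepsilon\Phi\|_Y$. The bound on $G(q\,\cdot)-G$ now follows from (15), because $c_-^{-1}J\subset J_1$ for small $\varepsilon$. ∎

Combining this with (8) and (16), we obtain the following criterion, where $L\geq 0$ may depend on $\varepsilon$:
$$Q_s(G)\le L\,E(G)\ \text{ for all }G\text{ of zero mean}\quad\Longrightarrow\quad K_\varepsilon(s)\le C(1+L).\tag{18}$$

**Proof of (a).** Put $s'=\min(s,1)$. Then $\omega(n\beta)\le C|n\varepsilon|^{s'}$, so $Q_s(G)\le C\varepsilon^{s'}\|G\|\le C\varepsilon^{s'-1}E(G)$, and (18) applies. The rate of convergence is Theorem 2 with $m=1$. ∎

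When the window contains two periods we gain more. A periodic function that is nearly invariant under a dilation is also nearly invariant under certain very short translations. This is a discrete analogue of Hörmander's commutator estimates [7]. The periodicity of the string was already exploited for averaged control in [11].

**Lemma 5.** *Let $\ell>4$ and let $r\ge1$ be an integer. There are $\delta_r,C_r>0$ such that, for every $2$-periodic $G$ and every integer $1\le N\le\delta_r/h$,*
$$\sum_n\omega\big(n(q^N-1)^r\big)^2|G_n|^2\le C_rN^2E(G)^2.\tag{19}$$
*If $r\ge2$ and $h$ is small, then also*
$$\sum_{\frac12h^{1-r}\le|n|\le\frac12h^{-r}}|G_n|^2\le C_rh^{-2/r}E(G)^2.\tag{20}$$

**Proof.** Suppose that $\rho=q^N\le b/(a+4)$, and put $D(t)=G(\rho t)-G(t)$. A telescoping sum gives $\|D\|_{L^2(a,a+4)}\le NE(G)$. By periodicity,
$$G(\rho t+2\rho)-G(\rho t)=D(t+2)-D(t).$$
As $t$ runs over $(a,a+2)$, the point $\rho t$ covers a full period. Parseval's identity then gives
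$$\sum_n\omega(nq^N)^2|G_n|^2\le CN^2E(G)^2 .$$
If $\delta_r$ is small, this applies to $N,2N,\dots,rN$. The binomial formula and the subadditivity of $\omega$ yield (19).

For (20), let $N_*$ be the least power of $2$ with $N_*\ge h^{-1/r}$. Then $N_*h\to0$, because $r\ge2$. The numbers $x_N=(q^N-1)^r$ satisfy
$$x_1=h^r,\qquad x_{N_*}\ge h^{r-1},\qquad x_{2N}\le3^rx_N\quad(N\le N_*).$$
For each $n$ in the range of (20), we have $|n|x_1\le\frac12\le|n|x_{N_*}$. Hence some power of two $N\le N_*$ satisfies $\frac123^{-r}\le|n|x_N\le\frac12$, and then $\omega(nx_N)\ge3^{-r}$. Summing (19) over these powers of two bounds the left side of (20) by $CN_*^2E(G)^2$. ∎

**Proof of the upper bound in (c).** Choose an integer $r_0>k$ with $r_0s\ge1$. We split $Q_s(G)$ into three kinds of frequency ranges.

*Low frequencies.* If $|n|\le\frac12h^{-k}$, then $|n|h^k\le\omega(nh^k)$. By (13) and Lemma 2,
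$$\omega(n\beta)\le\sum_{r<k}|b_r|\,\omega(nh^r)+C|n|h^k\le C\sum_{r=1}^k\omega(nh^r).$$
By (19) with $N=1$, this range contributes at most $CE(G)$.

*Intermediate frequencies.* For $k+1\le r\le r_0$, the range in (20) contributes at most
$$Ch^{(r-1)s-\frac1r}E(G)\le Ch^{ks-\frac1{k+1}}E(G).$$

*High frequencies.* The range $|n|\ge\frac12h^{-r_0}$ contributes at most $Ch^{r_0s}\|G\|\le CE(G)$.

We conclude by (18). ∎

**The exceptional sequence in (d).** We look for $h$ and $N$ such that
$$\beta-\sum_{r<k}b_rh^r=\operatorname{sign}(b_k)\,(q^N-1)^{k+1}.\tag{21}$$
Put $h=yN^{-k-1}$. As $N\to\infty$, the right side divided by the left side tends to $y/|b_k|$, locally uniformly in $y>0$. By the intermediate value theorem, (21) has a solution $h\asymp N^{-k-1}$ for every large $N$. For these values, Lemma 2 and (19) give $Q_0(G)\le CNE(G)$. Hence $K_\varepsilon(0)\le CN\le C\varepsilon^{-1/(k+1)}$. ∎

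### 6.3. Lower bounds for the cost

Every smooth $2$-periodic function $G$ is a primitive of some $B\Phi$, so it may be tested in (8) through Lemma 3. Since $K_\varepsilon(s)\gtrsim1$ by Lemma 1, a bound $K_\varepsilon(s)\gtrsim L-C$ implies $K_\varepsilon(s)\gtrsim1+L$.

**Proof of (b).** By (a) and Lemma 1, we only need lower bounds for $0\le s<1$. Let $t_0$ be the midpoint of $I$, fix $0\ne\chi\in C_c^\infty(-1,1)$, and put $\chi_w(t)=\chi((t-t_0)/w)$. If $\ell<4$, the width $w$ is a small constant. If $\ell=4$, we take $w=\varepsilon^\alpha$ with $0<\alpha<1/2$. Let $G$ be the $2$-periodic extension of
$$\chi_w(t)\exp\Big(2\pi i\,\frac{\log t}{\log q}\Big).$$
Then $\|G\|\le Cw^{1/2}$ and $\|G'\|\le C\varepsilon^{-1}w^{1/2}$.

The exponential is invariant under $t\mapsto qt$. The copy centered at $t_0$ therefore contributes $O(\varepsilon/w)$ to $G(c_+t)-G(c_-t)$, on a set of length $O(w)$. If $\ell<4$, the other copies contribute nothing on $I$. If $\ell=4$, they contribute only within $O(w)$ of the ends of $I$. There $\theta=O(\varepsilon)$, since $\eta$ vanishes to infinite order at the ends of the window. By (15),
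$$\|\theta B_\varepsilon\Phi\|_Y\le Cw^{-1/2}.$$

Now let $V=G(\cdot+2\beta)-G$, so that $|V_n|=2\omega(n\beta)|G_n|$. Near $t_0$, this function is supported in an interval of length $O(w)$, where
$$|V(t)|=|\chi_w(t)|\,|e^{2\pi iT/t}-1|+O(\varepsilon/w).$$
The zeros of $e^{2\pi iT/t}-1$ are simple, and $\varepsilon=o(w^2)$. Hence $\|V\|\gtrsim w^{3/2}$. By the Cauchy–Schwarz inequality and interpolation,
$$\|V\|^2\le CQ_s(G)\|V\|_{H^s}\le CQ_s(G)\,\varepsilon^{-s}w^{1/2}.$$
Together with (16), this gives $K_\varepsilon(s)\gtrsim w^3\varepsilon^{s-1}-C$. This proves the claim for $\ell<4$. For $\ell=4$, take $3\alpha<1-s$. ∎

For long windows, the test functions come from sequences of integers that are nearly geometric with ratio $q$.

**Lemma 6.** *Fix $C_0\geq1$ and $s\ge0$, and let $\varepsilon$ be small. Suppose that $2\le N\le1/\varepsilon$ and that the positive integers $n_0,\dots,n_N$ satisfy, for $0\le j<N$,*
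$$n_{j+1}-n_j\ge2,\qquad|n_{j+1}-qn_j|\le\frac{C_0}N,\qquad\omega(n_j\beta)\ge\frac1{C_0}.$$
*Then $K_\varepsilon(s)\gtrsim1+Nn_N^{-s}$, with a constant independent of $N$ and of the $n_j$.*

**Proof.** Put $z_j=\sin(\pi j/N)$, $\tau_j=qn_j-n_{j+1}$ and $H(t)=\sum_{j=0}^Nz_je^{i\pi n_jt}$. Since $z_0=z_N=0$,
$$H(qt)-H(t)=\sum_{j<N}\Big((z_j-z_{j+1})+z_j(e^{i\pi\tau_jt}-1)\Big)e^{i\pi n_{j+1}t}.$$
Expand $e^{i\pi\tau_jt}-1$ in powers of $t$, and apply Parseval's identity to each term. This gives
$$\|H(q\,\cdot)-H\|_{L^2(0,T)}\le C\big(N^{-1}+e^{\pi C_0T/N}-1\big)\|H\|\le CN^{-1}\|H\| .$$

Take $G=(e^{i\pi t}-1)H$. We have $|e^{i\pi ct}-1|\le Ct$ and $|e^{i\pi c_+t}-e^{i\pi c_-t}|\le C\varepsilon t$, so we may divide (15) by $t$. As $N\varepsilon\le1$, we obtain
$$\|B_\varepsilon\Phi\|_{L^2(0,T)}\le C(\varepsilon N)^{-1}\|H\| .$$
The gap condition gives $G_{n_j}=-z_j$, so $Q_s(G)\gtrsim n_N^{-s}\|H\|$. By (8) and (16), $K_\varepsilon(s)\gtrsim Nn_N^{-s}-C$. ∎

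**Proof of the lower bound in (c), and of $K_\varepsilon(0)\gtrsim\varepsilon^{-1/(k+1)}$.** Since $b_k\notin\mathbb Z$, there is $p_k\in\{2,3\}$ with $p_kb_k\notin\mathbb Z$. For $r=k-1,\dots,0$, let $p_r$ be an integer nearest to $p_{r+1}/h$. Set
$$N=\lfloor h^{-1/(k+1)}\rfloor,\qquad n_j=\sum_{r=0}^kp_r\binom jr .$$
Let $\delta$ be the forward difference in $j$. Then $\delta n_j\ge p_1\ge2$ and $\delta^kn_j=p_k$. Since $|p_{r+1}-hp_r|\le h/2$, we have, for $0\le j\le N+k$,
$$n_{j+1}-qn_j=(\delta-h)n_j=\sum_{r<k}(p_{r+1}-hp_r)\binom jr-hp_k\binom jk=O(hN^k)=O(1/N).$$

The operator $\delta^r-h^r$ is a multiple of $\delta-h$. Hence
$$h^rn_j=\delta^rn_j+O(1/N)\qquad(1\le r\le k,\ 0\le j\le N).$$
In particular, $n_j\asymp h^{-k}$. By (13) and Lemma 2, uniformly in $j\le N$,
$$n_j\beta=\sum_{r=1}^kb_r\,\delta^rn_j+o(1)\equiv p_kb_k+o(1)\pmod 1 .$$
Lemma 6 applies, and gives $K_\varepsilon(s)\gtrsim1+h^{ks-1/(k+1)}$ for every $s\ge0$. ∎

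**End of the proof of (d).** The upper bound is contained in (a). By (13), $\beta$ is a real analytic function of $q$ that is not a rational function. Each nontrivial relation $P_1(q)+P_2(q)\beta=0$, with $P_1,P_2\in\mathbb Q[x]$, therefore holds for only countably many $q$. Outside a countable set of $\varepsilon$, the numbers $q^j$ and $q^j\beta$, $j\ge0$, are thus linearly independent over $\mathbb Q$.

Take such an $\varepsilon$, and let $N=\lfloor1/\varepsilon\rfloor$. By Kronecker's theorem, there are arbitrarily large integers $n$ such that, for $0\le j\le N$, the number $nq^j$ is within $1/N$ of an integer $n_j$, and $nq^j\beta$ is within $1/N$ of $\frac12+\mathbb Z$. For small $\varepsilon$ and large $n$, the $n_j$ satisfy the hypotheses of Lemma 6 with $C_0=3$. Hence $K_\varepsilon(0)\gtrsim N\asymp\varepsilon^{-1}$. This completes the proof of Theorem 5. ∎

**Remark 2.** The proofs of Theorem 4 and Lemma 6 bound $B_\varepsilon\Phi$ on the whole of $(0,T)$. By (6), the resulting lower bounds hold for the $L^2$-norm of arbitrary averaged controls. Thus the divergence is not produced by the cutoff $\eta$. On the string, for every $T>2$, generic data in $L^2\times H^{-1}$ have no family of averaged controls that stays bounded in $L^2(0,T)$.

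**Remark 3.** In [1, Experiment 3], $T=2.5$ and the datum is $(1-2|x-\frac12|,0)\in X^1$. If $\ell>2$, Theorem 5 proves the convergence observed there, and shows that $X^1$ is the largest space of the scale in which it always holds. The waves that cause divergence have mode numbers of order $1/\varepsilon$ or larger. A computation with a fixed number of modes does not contain them as $\varepsilon\to0$.

## 7. Conclusions

For a uniformly distributed squared velocity, vanishing uncertainty is a singular limit of the averaged null control problem. In any dimension, observability of the limit equation within the window gives convergence of order $\varepsilon^2$ for smooth data. For almost every final time, some regularity beyond $L^2\times H^{-1}$ is necessary. For the string, the threshold is given by (3) for every window longer than $2$, and for windows longer than $4$ it depends on the arithmetic of the final time.

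We have not determined the value of $s_*$ in dimension $d\ge2$, nor whether there are exceptional times with $s_*=0$ in those dimensions. Formula (3) uses the expansion (13), and we make no claim for other laws of the parameter.
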